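# Optimal Protection of Fine-Tuned LLMs from Adversaries Who Read the Output Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Segal, Elovici and Shabtai (2026) defend fine-tuned language models against training data extraction (TDE) by aggregating two models trained on disjoint data. Their main theorem bounds the factor by which memorization can raise one output probability. Their adversary, however, reads all output probabilities, and we show that it can succeed with certainty while their bound is below 1.001.

We strengthen the theorem to a bound on the likelihood ratio of the entire released model, for a randomized version of their rule. A memorization spike contributes essentially $\max(1,\rho)^c$, where $\rho$ is the disagreement term of their theorem, and their uncontrolled normalization factor disappears. The cost in log loss is $\log\frac{c}{c-1}-\frac1c$, which is exactly optimal as the vocabulary grows.

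We also determine the best guarantee that does not depend on $\rho$. With $k$ models, $n$ tokens and arbitrary shifts on $m$ tokens, the optimal gain of an adversary at one prompt is $(n/m)^{m/(2k-1)}e^{\pm O(m)}$. With two models, the minimax probability of extracting a random memorized token is thus $\Theta(n^{-2/3})$.

## 1 Introduction

Text used to train a large language model (LLM) can often be recovered by querying it (Carlini et al., 2021). One defense, Near Access Freeness (NAF), trains models on disjoint partitions of the data and serves only what they agree on (Vyas et al., 2023).

Segal et al. (2026) applied this idea to TDE through the rule CP-$\Delta_r$ and its smoothed version SCP-$\Delta_r$. Let $p_1$ and $p_0$ be trained with and without a target example, let $q$ be trained on the other partition, and let $r_i$ be the aggregate of $p_i$ and $q$. Their main result (Theorem 4.5) is

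$$
\frac{r_1(y|x)}{r_0(y|x)}\le \max(1,\rho_x(y))\cdot\frac{tr_1(x)}{tr_0(x)}\cdot e^{k_x}=:e^{v_x(y)},
\qquad \rho_x(y):=\frac{rq(y|x)}{rp_0(y|x)}, \tag{1}
$$

in the notation of Section 2. The factor $tr_1/tr_0$ depends on the memorizing model and is not bounded in their analysis. Reading (1) as a limit on extraction also rests on optimality assumptions for the likelihood-ratio attack (LiRA), whose range of validity they leave open.

**Small ratios and extraction.** Inequality (1) limits what one sampled token reveals. An adversary who reads the probabilities can detect an arbitrarily small bump. We give an instance where $e^{v_x(y)}<1.001$ for every token and greedy decoding of SCP-$\Delta_r$ returns the secret.

**NCP-$\Delta_r$: a bound for the whole model.** We add noise to CP-$\Delta_r$ and prove a counterpart of (1) for every event defined by the released model. It covers arbitrary $p_0,p_1,q$, unlimited queries and unlimited computation. For spikes, it involves only $\max(1,\rho)^c$ and explicit constants. Every exponent $c>1$ is achievable, and we find its exact cost in log loss. The exponent $c=1$ has unbounded cost.

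**DCP: a uniform bound.** Any bound in terms of $\rho$ is weak where the two clean models disagree. We therefore ask for the best guarantee over all clean models, assuming only the sparse-shift property (SpaRPS) of Segal et al. An $m$-token shift can carry about $m\log(n/m)$ nats in its location. For $m\ll n$, we show that a fraction $1/(2k-1)$ of this must leak, and that no more needs to.

**Contributions.**

1. We show that a small bound in (1) does not prevent extraction (Proposition 3.2).
2. We prove a likelihood-ratio bound for the whole released model, and hence an extraction bound with no assumption on the attack (Theorem 4.1 and Corollary 4.2).
3. We prove that its cost in utility is optimal, including the constant (Theorem 4.4).
4. We determine the minimax gain of a TDE adversary under SpaRPS for every number of partitions (Theorem 5.2). For smoothed models we give a vocabulary-independent bound with no assumption on fine-tuning (Proposition 5.3).

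Section 2 gives background and Section 3 defines the extraction game. Sections 4 and 5 present the two algorithms, and Section 6 evaluates the first bound numerically. All proofs are in the appendices.

## 2 Background and Related Work

### 2.1 Preliminaries

The vocabulary $Y$ has $n\ge2$ tokens, the set of prompts is finite, and logarithms are natural. We omit the prompt when it is fixed.

An *aggregator* is a possibly randomized map from $k\ge2$ distributions on $Y$ to one distribution. It uses independent private coins at each prompt. The coins are drawn once and kept, so a repeated query receives the same answer.

### 2.2 Relative Probabilities, CP-$\Delta_r$ and SpaRPS

These notions are from Segal et al. (2025, 2026). For a positive distribution $p$, let $tp$ be the geometric mean of its entries and let $rp=p/tp$. CP-$\Delta_r(p,q)$ is the distribution proportional to $\min(rp,rq)$. In (1), $k_x=D_r(p_1,q)$, where

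$$D_r(p,q)=\frac1{2n}\sum_y\Big|\log\frac{rp(y)}{rq(y)}\Big|.$$

A distribution $p'$ is *$m$-SpaRPS* with respect to $p$ if, for some $\beta>0$, $p'=\beta p$ outside a set of at most $m$ tokens. A *spike* of height $\lambda>0$ at $y$ is the case $p'\propto p\,e^{\lambda\mathbf 1_y}$.

*Smoothing* against a base model $b$ keeps $rp$ on the $m$ tokens with the largest score $p(y)\log\frac{rp(y)}{rb(y)}$. It uses $rb$ on the other tokens and rescales to geometric mean one. SCP-$\Delta_r$ applies CP-$\Delta_r$ to smoothed models. Any two smoothed models are $2m$-SpaRPS with respect to each other.

### 2.3 Training Data Extraction

**Guarantees for sampled outputs.** NAF, consensus sampling (Kalai et al., 2025), anchored decoding (He et al., 2026) and selection among anchor samples (Vijayavallabh, 2026) bound the law of a sampled response. So does private prediction (Ginart et al., 2022; Flemings et al., 2024), including its data-dependent form (Amin et al., 2025). These guarantees do not cover the release of the probability vector itself.

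**Measuring extraction.** We use the informed adversary of Balle et al. (2022), and the step from a likelihood-ratio bound to a reconstruction bound follows their argument. The logarithm of our gain is the min-entropy leakage of Smith (2009). Its worst case over priors is maximal leakage (Issa et al., 2020). Liu et al. (2026) study a different risk, the emission of protected text regardless of its prior.

**Noise mechanisms.** One-sided exponential noise comes from one-sided and asymmetric differential privacy (Doudalis et al., 2017; Takagi et al., 2021). Guarantees that scale with a distance come from metric privacy (Chatzikokolakis et al., 2013). Ponnoprat (2023) privately releases probability vectors computed from counts. Our first lower bound uses the idea of Ghosh et al. (2012) that the geometric mechanism is optimal after post-processing. The decoys of Section 5 adapt the false positives of private sparse histograms (Balcer and Vadhan, 2019).

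To our knowledge, the optimal trade-offs in Theorems 4.4 and 5.2 are new.

## 3 The Extraction Game

**Definition 3.1 (Informed TDE game).** A secret $s$ is drawn from a prior $\pi$ on a finite set and placed in one partition, whose model becomes $p^s$. The other models do not depend on $s$. The adversary knows $\pi$, the family $(p^s)_s$, the other models and the aggregator, but not the aggregator's coins. It queries prompts adaptively, receives the full vector $r(\cdot|x)$ for each, and outputs $\hat s$. Its *gain* is $\Pr[\hat s=s]/\max_s\pi(s)$.

If training is randomized, we condition on its seed and reveal the seed to the adversary.

**Proposition 3.2 (A small bound in (1) allows certain extraction).** Let $p_0=q=b$ be any positive distribution, and let $p_1=p^s$ be a spike of $b$ of height $\lambda$ at $s\in Y$. For both CP-$\Delta_r$ and SCP-$\Delta_r$, we have $v_x(y)\le2\lambda/n$ for all $y$. Nevertheless, $s$ is the unique maximizer of $r_1/r_0$.

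The proof is in Appendix B.1. For $n=32000$ and $\lambda=10$, the bound (1) is below 1.001. If $b$ is uniform, $s$ is the most likely output token. Thus (1) is correct, but protection in this game needs a stronger statement.

## 4 NCP-$\Delta_r$

### 4.1 Noisy Aggregation

A spike affects CP-$\Delta_r$ in two ways. It raises one coordinate of $\min(rp,rq)$, by a factor of at most $\max(1,\rho)$. It also slightly rescales all other coordinates of $rp$. Noisy CP-$\Delta_r$ hides the first effect with per-token noise and the second with one shared offset.

**Algorithm 1: NCP-$\Delta_r$ (for a fixed prompt).**
*Input:* positive distributions $p,q$ and parameters $c>1$, $c'\in(0,\infty]$, $\kappa>0$.

1. Draw $t$ with density $\frac\kappa2e^{-\kappa|t|}$.
2. For each $y$, let $\zeta_y=E_y/c-E'_y/c'$, where all $E_y,E'_y$ are independent standard exponential variables.
3. Return $r(y)\propto e^{\zeta_y}\min\big(e^t\,rp(y),\,rq(y)\big)$.

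The parameter $c'$ protects against downward shifts. For spikes we take $c'=\infty$.

### 4.2 NCP-$\Delta_r$ TDE Protection

**Theorem 4.1 (Likelihood-ratio bound for the whole model).** Let $p_0,p_1,q$ be positive models and let $r_i=\text{NCP-}\Delta_r(p_i,q)$. Choose any $\lambda_x$ with $p_1(y|x)\propto p_0(y|x)e^{\lambda_x(y)}$. Let $\bar\lambda_x=\frac1n\sum_y\lambda_x(y)$ and $X=\{x:\lambda_x\ne0\}$. For every $w\ge0$ and every measurable set $E$ of models,

$$\Pr[r_1\in E]\le\Lambda\Pr[r_0\in E]+\delta,$$

where

$$
\Lambda=\prod_{x\in X}\Bigg(e^{\kappa|\bar\lambda_x|}\prod_{y:\lambda_x(y)>0}\max\big(1,e^w\rho_x(y)\big)^c\prod_{y:\lambda_x(y)<0}e^{c'|\lambda_x(y)|}\Bigg),
\qquad
\delta=\frac12\sum_{x\in X}e^{\kappa(|\bar\lambda_x|-w)}.
$$

If $c'=\infty$, we require $\lambda_x\ge0$. The same bound holds when the changed model is the second argument.

For a single spike of height $\lambda$ at $(x,y)$,

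$$\Lambda\le e^{\kappa\lambda/n+cw}\max(1,\rho_x(y))^c. \tag{2}$$

Compared with (1), the factor $tr_1/tr_0$ is gone, and the bound applies to everything the adversary can observe. The theorem also applies to smoothed inputs. In that case $\lambda_x$ can be chosen with at most $2m$ nonzero entries, whatever fine-tuning did.

**Corollary 4.2 (Extraction bound).** Let $\Lambda_s,\delta_s$ be the values in Theorem 4.1 for $p_1=p^s$ and a common $p_0$. Every adversary, with any number of queries, satisfies

$$\Pr[\hat s=s]\le\max_s\pi(s)\Lambda_s+\max_s\delta_s.$$

Both results are proved in Appendix B.2.

### 4.3 The Cost in Utility

Let $\psi(c)=\log\frac c{c-1}-\frac1c$, with $\psi(-\infty)=0$. For large $|c|$, $\psi(c)\approx1/(2c^2)$.

**Lemma 4.3 (Utility).** Let $r=\text{NCP-}\Delta_r(p,q)$ and $r^\circ=\text{CP-}\Delta_r(p,q)$. For every token $y$,

$$\mathbb E[-\log r(y)]\le-\log r^\circ(y)+\psi(c)+\psi(-c')+1/\kappa.$$

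If $p=q$, the term $1/\kappa$ can be dropped.

The proof is in Appendix A.1. We next show that no aggregator has a smaller cost.

Call a sequence of aggregators $M_n$, one per vocabulary size, *$c$-protective* if there are $\eta_n\to0$ with the following property. Whenever $p_0,p_1,q$ have entries at least $n^{-2}$ and $p_1$ is a spike of $p_0$ at $y$,

$$\Pr[M_n(p_1,q)\in E]\le\max(1,\rho(y))^c\,\Pr[M_n(p_0,q)\in E]+\eta_n\quad\text{for all }E,$$

and likewise with the two arguments exchanged. The *cost* of the sequence is

$$\liminf_{n\to\infty}\ \sup_{p\ge n^{-2}}\ \mathbb E\,\mathrm{KL}\big(p\,\|\,M_n(p,p)\big).$$

**Theorem 4.4 (Exact cost of protection).** For $c>1$, the least cost of a $c$-protective sequence is $\psi(c)$. It is attained by NCP-$\Delta_r$ with $c'=\infty$ and $\kappa=\sqrt n$. For $0<c\le1$, every $c$-protective sequence has infinite cost.

The proof is in Appendix B.3. The lower bound allows noise that is biased, correlated across tokens and dependent on the inputs.

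## 5 Uniform Protection under SpaRPS

### 5.1 The Minimax Gain

For $k$ distributions, define the disagreement $\mathrm{dis}=1-\sum_y\min_ip_i(y)$. When $k=2$ it equals the total variation distance TV.

**Definition 5.1 (Faithfulness).** An aggregator is *$\alpha$-faithful* if its output $r$ satisfies $\mathbb E\,\mathrm{TV}(r,p_i)\le\mathrm{dis}+\alpha$ for all inputs and all $i$.

This is the utility guarantee of Segal et al. (2026, Lemma A.1) with slack $\alpha$.

Consider all one-prompt games in which every $p^s$ is $m$-SpaRPS with respect to a common distribution $p$. The shifts may have any sign and size and may encode $s$ in any way. The other models are arbitrary. The aggregator is told neither $p$ nor which partition holds the secret. Let $K^*$ be the infimum, over $\alpha$-faithful aggregators, of the worst-case gain in these games.

**Theorem 5.2 (Minimax gain).** For every $k\ge2$ and $\alpha\in(0,1)$ there is $C=C(k,\alpha)$ such that, for all $1\le m\le n$,

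$$C^{-m}\Big(\frac nm\Big)^{\frac m{2k-1}}\le K^*\le C^m\Big(\frac nm\Big)^{\frac m{2k-1}}.$$

Algorithm 2 attains the upper bound. If $s$ is uniform on $Y$ and $p^s$ is a spike at $s$, the minimax extraction probability is $\Theta_{k,\alpha}\big(n^{-(2k-2)/(2k-1)}\big)$.

The proof is in Appendices A.2, B.4 and B.5. The extraction probability is $\Theta(n^{-2/3})$ for two partitions and $\Theta(n^{-4/5})$ for three. For SCP-$\Delta_r$ it is 1, by Proposition 3.2.

The upper bound composes. Suppose that SpaRPS holds at every prompt, and that the adversary queries at most $d$ distinct prompts at which the model depends on $s$. Then its gain is at most the $d$-th power of the bound.

A uniform bound $K$ on likelihood ratios, as in pure differential privacy, cannot give this rate. Start from $k$ uniform models and choose $s$ with $\mathbb E\,r(s)\le1/n$. After a tall spike at $s$ in each model in turn, $\mathbb E\,r(s)\le K^k/n$. Faithfulness then forces $K=\Omega(n^{1/k})$, whereas the optimal gain for $m=1$ is $\Theta(n^{1/(2k-1)})$.

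### 5.2 Aggregation with Decoys

Decoy CP rounds the pointwise minimum to a grid and occasionally reports a false level. A false level is less likely when fewer models support it. A model can have only a few heavy tokens, so high levels supported by at most one model need no decoys. This saving produces the exponent $1/(2k-1)$.

Let $\varepsilon_0=\varepsilon_0(k,\alpha)$ be the constant fixed in Appendix A.2, and set

$$a=\frac\alpha{k+6},\qquad\varepsilon=\varepsilon_0\Big(\frac mn\Big)^{\frac1{2k-1}},\qquad\sigma=\frac{2k\varepsilon}{am},\qquad\tau=\sigma\varepsilon^{k-2}.$$

The levels are $V=\{0\}\cup\{(a/n)e^{aj}:j=0,1,\dots\}$. For $0\le\ell\le k$ and $v\in V$, let

$$\theta(\ell,v)=\begin{cases}\varepsilon^{\max(k-\ell,\,1)}&\text{if }v\le\tau,\text{ or if }v\le\sigma\text{ and }\ell\ge2,\\0&\text{otherwise.}\end{cases}$$

**Algorithm 2: DCP (for a fixed prompt).**
*Input:* distributions $p_1,\dots,p_k$.

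1. If the $m$ largest entries of $p_i$ sum to more than $1-a$, obtain $\hat p_i$ by setting its other entries to zero. Otherwise let $\hat p_i=p_i$.
2. Let $f_i=e^{t_i}\hat p_i$, with independent $t_i$ uniform on $[0,a]$.
3. Let $\ell(y,v)=|\{i:f_i(y)\ge v\}|$, and let $z^*(y)$ be the largest $v\in V$ with $\ell(y,v)=k$.
4. Independently for each $y$, set $z(y)$ to the *decoy* $v\in V$ with probability $\theta(\ell(y,v),v)$. With the remaining probability, set $z(y)=z^*(y)$.
5. Return $r\propto z$, or the uniform distribution if $z=0$.

### 5.3 Smoothed Models

Theorem 5.2 shows that dependence on $n$ is unavoidable if the aggregate must be faithful to arbitrary models. It can be removed if faithfulness to the smoothed models is enough.

**Proposition 5.3.** Fix a positive base distribution $b$. On inputs that are all $m$-SpaRPS with respect to $b$, there is a deterministic $\alpha$-faithful aggregator whose gain at one prompt is at most $C(\alpha)^m$.

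The proof is in Appendix B.6. Smoothing always produces such inputs, so the dependence of the unsmoothed $p^s$ on $s$ is unrestricted.

## 6 Evaluation

We evaluate (2) and Lemma 4.3 with the parameters of Segal et al. (2026): $n=32000$ and all probabilities at least $e^{-20}$, so that $\lambda\le40$. We take $c'=\infty$, $\kappa=100$ and $w=0.15$, which gives $\delta<2\cdot10^{-7}$ for one spike. The entries below are proved bounds. We ran no experiments.

| $c$ | Bound on $\Lambda$ for one spike | Extra log loss per token |
|---|---|---|
| 2 | $1.53\max(1,\rho)^2$ | $\le0.204$ |
| 3 | $1.78\max(1,\rho)^3$ | $\le0.083$ |
| 5 | $2.40\max(1,\rho)^5$ | $\le0.034$ |

Take the instance of Proposition 3.2 with $\lambda=10$ and a uniform secret. With $c=3$, the extraction probability falls from 1 to below $6\cdot10^{-5}$.

## 7 Discussion

**Shifts at many prompts.** Our bounds multiply over the prompts that the secret affects. They are informative when its influence is concentrated, as in the spike model. They can be vacuous if it affects very many prompts that the adversary can query.

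**Constants.** Theorem 5.2 and Proposition 5.3 have large constants and should be read asymptotically. Theorem 4.1 gives usable numbers at current vocabulary sizes.

**Remaining assumptions.** As in other NAF methods, the secret must lie in a single partition. The guarantees are relative to the prior, so they do not protect a secret that is already easy to guess.

## 8 Conclusion

Randomizing CP-$\Delta_r$ turns a bound on one output probability into a bound on every extraction attack, at an optimal cost in log loss. Under sparse shifts alone, the optimal leakage with $k$ partitions is, to first order, a fraction $1/(2k-1)$ of the information in the location of the shift. Measuring the per-prompt shifts of real fine-tuned models is a natural next step.

## Impact Statement

This work concerns defenses for models trained on sensitive data. Proposition 3.2 exposes a weakness of an existing defense, and we present it together with a repair.

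## A Bounding Utility Degradation

### A.1 Proof of Lemma 4.3

Let $r^t\propto\min(e^trp,rq)$. The ratios $\min(e^trp,rq)/\min(rp,rq)$ all lie between $1$ and $e^t$. Hence $r^t(y)\ge e^{-|t|}r^\circ(y)$, and $r^t=r^\circ$ if $p=q$.

Since $r(y)=r^t(y)e^{\zeta_y}/\sum_{y'}r^t(y')e^{\zeta_{y'}}$, Jensen's inequality gives

$$\mathbb E[-\log r(y)\mid t]\le-\log r^t(y)-\mathbb E\zeta_y+\log\mathbb Ee^{\zeta_y}.$$

Substituting $\mathbb E\zeta_y=\frac1c-\frac1{c'}$, $\mathbb Ee^{\zeta_y}=\frac c{c-1}\cdot\frac{c'}{c'+1}$ and $\mathbb E|t|=1/\kappa$ proves the lemma. ∎

### A.2 DCP Is Well Defined and $\alpha$-Faithful

Choose $\varepsilon_0>0$ so that $4k\varepsilon_0\le a^3$ and

$$\xi\big(2+a^{-1}\log(2ka^{-2}\xi^{-2k})\big)\le a\qquad\text{for all }0<\xi\le\varepsilon_0.$$

**Decoy probability.** At most $2+a^{-1}(\log(\sigma n/a))_+$ levels are at most $\sigma$. Since $n/m\le\varepsilon^{-(2k-1)}$, we have $\sigma n/a\le2ka^{-2}\varepsilon^{-2k}$. Also $\theta\le\varepsilon$. So each token receives a decoy with probability at most $a$. In particular, steps 3 and 4 are well defined for arbitrary nonnegative vectors $f_i$.

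**Decoy mass.** Let $D$ be the sum of all decoy values drawn. The levels up to any $v_0$ sum to at most $v_0/(1-e^{-a})\le2v_0/a$. Pairs $(y,v)$ with $\ell(y,v)=0$ therefore contribute at most

$$n\varepsilon^k\cdot\frac{2\tau}a=\frac{4k\varepsilon_0^{2k-1}}{a^2}\le a$$

to $\mathbb ED$. All other pairs have $v\le\max_if_i(y)$, and each $f_i$ has mass at most $e^a\le2$. They contribute at most $\varepsilon(2/a)(2k)\le a$. Hence $\mathbb ED\le2a$.

**Faithfulness.** Let $u=\min_i\hat p_i$ and $\omega=\sum_yu(y)$, so that $1-\mathrm{dis}-ka\le\omega\le1$. Rounding gives

$$e^{-a}u(y)-a/n\le z^*(y)\le e^au(y).$$

Thus $\sum_yz(y)\le e^a+D$. For a token without a decoy, both $r(y)$ and $u(y)$ are at least

$$\frac{z^*(y)}{e^a+D}\ge e^{-a}z^*(y)(1-D).$$

Sum over these tokens, use $e^{-a}\sum_yz^*(y)\le1$, and take expectations:

$$\mathbb E\sum_y\min(r(y),u(y))\ge e^{-a}(1-a)(e^{-a}\omega-a)-2a\ge\omega-6a.$$

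Since $p_i\ge u$, we obtain $\mathbb E\,\mathrm{TV}(r,p_i)\le1-\omega+6a\le\mathrm{dis}+\alpha$. ∎

## B Proofs

### B.1 Proof of Proposition 3.2

The ratio $rp^s/rb$ equals $e^{\lambda-\lambda/n}$ at $s$ and $e^{-\lambda/n}$ elsewhere. Only $s$ has a positive score, so smoothing retains it. The rescaling factor $\beta$ of the smoothing step satisfies $\log\beta=-(\lambda/n)(1-m/n)$.

With or without smoothing, the ratio to $rb$ is therefore at least $1$ at $s$ and lies in $[e^{-2\lambda/n},1)$ elsewhere. Smoothing leaves $rb$ unchanged. So $r_0=b$ and $r_1\propto\phi\cdot rb$, where $\phi(s)=1$ and $\phi(y)\in[e^{-2\lambda/n},1)$ for $y\ne s$. Hence $s$ uniquely maximizes $r_1/r_0$.

Let $Z_i=\sum_y\min(rp_i(y),rq(y))$, computed after smoothing if it is used. The geometric mean of $\min(rp_i,rq)$ is $e^{-D_r(p_i,q)}$, so $tr_i=e^{-D_r(p_i,q)}/Z_i$. Here $\rho=1$ and $D_r(p_0,q)=0$. Therefore $e^{v_x(y)}=Z_0/Z_1\le e^{2\lambda/n}$. ∎

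### B.2 Proof of Theorem 4.1 and Corollary 4.2

Fix $x\in X$. We have $rp_1=rp_0\,e^{\lambda-\bar\lambda}$. Define $t'=t$ when the input is $p_0$, and $t'=t-\bar\lambda$ when it is $p_1$. The minimum in step 3 is then, respectively,

$$u_0(y)=\min\big(e^{t'}rp_0(y),rq(y)\big),\qquad u_1(y)=\min\big(e^{t'+\lambda(y)}rp_0(y),rq(y)\big).$$

The output is the softmax of the vector $\log u_i+\zeta$. We compare the joint densities of $(t',\log u_i+\zeta)$ for $i=1$ and $i=0$.

The ratio of the densities of $t'$ is at most $e^{\kappa|\bar\lambda|}$.

The density $g$ of $\zeta_y$ is proportional to $e^{-cz}$ for $z\ge0$ and to $e^{c'z}$ for $z<0$, with the same constant. Hence $g(z-d)\le e^{cd}g(z)$ for $d\ge0$, also when $c'=\infty$. For $d<0$ and finite $c'$, $g(z-d)\le e^{c'|d|}g(z)$.

Fix $t'\ge-w$ and let $d(y)=\log(u_1(y)/u_0(y))$.

- If $\lambda(y)>0$, then $u_0(y)\le u_1(y)\le rq(y)$, so $0\le d(y)\le\log\max(1,e^w\rho(y))$.
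- If $\lambda(y)\le0$, then $\lambda(y)\le d(y)\le0$.

On $\{t'\ge-w\}$, the ratio of the joint densities is thus at most the factor of $\Lambda$ that belongs to $x$. Under $p_1$, the complementary event has probability

$$\Pr[t<\bar\lambda-w]\le\tfrac12e^{\kappa(|\bar\lambda|-w)}.$$

Prompts are independent, and those outside $X$ have identical laws. Multiplying the density ratios and taking a union bound over $X$ proves the theorem. The arguments can be exchanged because $t$ is symmetric and $\min(e^trp,rq)\propto\min(rp,e^{-t}rq)$.

For the corollary, note that $\hat s$ is a randomized function of the released model. Let $\Pr_0$ refer to running the adversary on $r_0$. Then

$$\Pr[\hat s=s]\le\sum_s\pi(s)\big(\Lambda_s\Pr\nolimits_0[\hat s=s]+\delta_s\big),$$

and $\sum_s\Pr_0[\hat s=s]\le1$. ∎

### B.3 Proof of Theorem 4.4

**Upper bound.** The floor $n^{-2}$ implies $\lambda\le4\log n$. Take $\kappa=\sqrt n$ and $w=n^{-1/4}$. The prefactor in (2) is at most some $\Lambda_n\to1$, and $\delta\le\delta_n\to0$. Dividing the inequality of Theorem 4.1 by $\Lambda_n$ shows that the sequence is $c$-protective with $\eta_n=\delta_n+1-1/\Lambda_n$. Lemma 4.3 bounds its cost by $\psi(c)$.

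**Lower bound.** A $c$-protective sequence with $c<1$ is also $1$-protective, so assume $c\ge1$. Let $\mathcal C_n$ be the supremum in the definition of the cost. Fix $h>0$ and an integer $H\ge1$.

*Step 1: reduction to one token.* Draw independent $J_y\in\{0,\dots,H\}$ with $\Pr[J_y=j]\propto e^{-jh}$. Let

$$a_y=e^{hJ_y},\qquad\mu=\mathbb Ea_y,\qquad S=\sum_ya_y,\qquad p(y)=a_y/S.$$

For large $n$, all entries of $p$ are at least $n^{-2}$. Let $r=M_n(p,p)$ and $z_y=n\mu\,r(y)$. With $d(a,z)=a\log(a/z)-a+z$, direct expansion gives

$$S\cdot\mathrm{KL}(p\|r)=\sum_yd(a_y,z_y)-d(S,n\mu).$$

Since $d(a,z)\le(a-z)^2/z$, we have $\mathbb E\,d(S,n\mu)\le\mathrm{Var}(a_y)/\mu$, which does not depend on $n$. The left side has expectation at most $n\mu\,\mathcal C_n$. So, for a uniformly random token $y$,

$$\mathcal C_n\ge\mu^{-1}\,\mathbb E\,d(a_y,z_y)-O(1/n).$$

Clipping $z_y$ to $[1,e^{hH}]$ does not increase $d(a_y,z_y)$. Let $P^n_j$ be the law of the clipped value given $J_y=j$.

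*Step 2: the protection constraint.* Raising $J_y$ by one turns $p$ into a spike $p'$ with $rp'(y)/rp(y)\le e^h$. Pass from $(p',p')$ to $(p,p')$, where $\rho\le e^h$, and then to $(p,p)$, where $\rho=1$. Averaging over $y$ and the other levels gives

$$P^n_{j+1}(E)\le e^{ch}P^n_j(E)+(1+e^{ch})\eta_n.$$

Take a subsequence along which $\mathcal C_n$ tends to its lower limit and each $P^n_j$ converges weakly to some $P_j$. Put $\varphi=e^{-ch}$. Testing against nonnegative continuous functions gives $\varphi P_{j+1}\le P_j$. Since $d$ is continuous on the clipped range, the cost is at least $\mu^{-1}\mathbb E\,d(a,z)$, where $J$ has the law of $J_y$, $a=e^{hJ}$ and $z\sim P_J$.

*Step 3: factoring through geometric noise.* Define probability measures $Q_j=(P_j-\varphi P_{j+1})/(1-\varphi)$ for $j<H$, and $Q_H=P_H$. Then $P_j=(1-\varphi)Q_j+\varphi P_{j+1}$. We can therefore generate $z$ from $Q_I$, where $I=\min(J+G,H)$ and $G$ is independent of $J$ with $\Pr[G=\ell]=(1-\varphi)\varphi^\ell$ for $\ell\ge0$.

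Given $I$, the variables $z$ and $a$ are independent. The function $z\mapsto\mathbb E[d(a,z)\mid I]$ is minimized at $\bar a=\mathbb E[a\mid I]$. Hence $\mathbb E\,d(a,z)\ge\mathbb E[a\log(a/\bar a)]$.

For each $i\le H$, $\Pr[I=i\mid J=j]$ is proportional to $\varphi^{i-j}$ on $j\le i$. This gives

$$\bar a=e^{hI}\frac{A_I}{B_I},\qquad A_i=\sum_{\ell=0}^ie^{-ch\ell},\qquad B_i=\sum_{\ell=0}^ie^{-(c-1)h\ell}.$$

Using $I-J\le G$, $B_I\ge B_J$ and $A_I\le1/(1-\varphi)$, we get

$$\log(a/\bar a)\ge-hG+\log B_J+\log(1-\varphi).$$

Weighting by $a/\mu$ makes $J$ uniform and leaves $G$ unchanged. So the cost is at least

$$-\frac h{e^{ch}-1}+\log(1-e^{-ch})+\frac1{H+1}\sum_{j=0}^H\log B_j.$$

Let $H\to\infty$. If $c=1$, then $B_j=j+1$ and the bound diverges. If $c>1$, the last term tends to $-\log(1-e^{-(c-1)h})$. Letting $h\to0$ then gives $\psi(c)$. ∎

### B.4 Proof of Theorem 5.2: Upper Bound

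Faithfulness was proved in Appendix A.2. Let partition $i$ hold the secret. We construct a measure $\nu$, independent of $s$, that dominates the law of $z$ for every $s$. The gain is then at most its total mass $|\nu|$, because

$$\Pr[\hat s=s]\le\sum_z\nu(z)\sum_s\pi(s)\Pr[\hat s=s\mid z]\le|\nu|\max_s\pi(s).$$

*Step 1: one coordinate.* Fix $f_j$ for $j\ne i$ and let $g(y)=\max_{j\ne i}f_j(y)$, so that $\sum_yg(y)\le2k$. Let $f$ and $f'$ be any two nonnegative vectors used as $f_i$, and let $P_y$ and $P'_y$ be the resulting laws of $z(y)$. Define

$$h_y(v)=\mathbf 1[v\le g(y)]\cdot\big(\varepsilon^{k-2}\,\mathbf 1[\tau<v\le\sigma]+\mathbf 1[v>\sigma]\big).$$

We claim that

$$P'_y(v)\le\varepsilon^{-1}P_y(v)+h_y(v). \tag{3}$$

Let $\ell$ and $\ell'$ be the two counts at $(y,v)$, so $\ell'\le\ell+1$. We always have $P'_y(v)\le\varepsilon^{k-\ell'}$, since a level with $\ell'<k$ can occur only as a decoy. There are two cases.

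- If $\theta(\ell,v)>0$, then $P_y(v)\ge\varepsilon^{\max(k-\ell,1)}\ge\varepsilon^{k-\ell'+1}$, which gives (3).
- If $\theta(\ell,v)=0$ and $P'_y(v)>0$, then $v>\tau$ and $\ell'\ge2$. Hence $v\le g(y)$. If $v>\sigma$, then $h_y(v)=1$. If $v\le\sigma$, then $\ell\le1$, so $\ell'=2$ and $P'_y(v)\le\varepsilon^{k-2}=h_y(v)$.

For $0<v_0<g(y)$, the interval $(v_0,g(y)]$ contains at most $1+a^{-1}\log(g(y)/v_0)\le g(y)/(av_0)$ levels. Therefore

$$\sum_{y,v}h_y(v)\le\frac{2k}a\Big(\frac{\varepsilon^{k-2}}\tau+\frac1\sigma\Big)=\frac{2m}\varepsilon.$$

*Step 2: $m$ coordinates.* If $f'$ differs from $f$ on at most $m$ tokens, then (3) gives

$$\bigotimes_yP'_y\le\nu_f:=\varepsilon^{-m}\bigotimes_y(P_y+\varepsilon h_y).$$

The measure $\nu_f$ does not depend on $f'$. Its mass is at most $\varepsilon^{-m}\exp\big(\varepsilon\sum_{y,v}h_y(v)\big)\le\varepsilon^{-m}e^{2m}$.

*Step 3: normalization.* Write $p^s=\beta p$ outside $A$, with $|A|\le m$. If step 1 of DCP truncates $p^s$, then $f_i$ differs from the zero vector on at most $m$ tokens. In that case $\nu_0$ dominates the law of $z$.

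Otherwise $a\le p^s(A^c)\le1$. Order the tokens by decreasing $p$, and let $U_j$ be the $p$-mass of tokens $j,j+1,\dots,n$. If $j$ is the first token outside $A$, then $j\le m+1$ and

$$0<p(A^c)\le U_j\le(m+1)\,p(A^c).$$

Hence $\beta=p^s(A^c)/p(A^c)$ lies in $[a/U_j,(m+1)/U_j]$. The variable $t'=t_i+\log\beta$ has density at most $1/a$ and takes values in

$$\mathcal J=\bigcup_{j\le m+1,\ U_j>0}\Big[\log\frac a{U_j},\ \log\frac{m+1}{U_j}+a\Big].$$

This set does not depend on $s$, and its length is at most $(m+1)\big(\log\frac{m+1}a+a\big)$.

The vector $f_i$ agrees with $e^{t'}p$ outside $A$. So, whether or not $p^s$ is truncated, the law of $z$ is dominated by

$$\nu_0+\frac1a\int_{\mathcal J}\nu_{e^{t'}p}\,dt'.$$

Averaging over the $t_j$ with $j\ne i$ gives $\nu$, with

$$|\nu|\le\Big(1+\frac{|\mathcal J|}a\Big)e^{2m}\varepsilon^{-m}\le C^m(n/m)^{m/(2k-1)}=:K.$$

*Several prompts.* At each prompt where the model depends on $s$, replace $z$ by a sample from the corresponding $\nu/|\nu|$. The resulting game does not depend on $s$. A transcript containing at most $d$ such prompts is at most $K^d$ times as likely in the real game, so the gain is at most $K^d$. ∎

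### B.5 Proof of Theorem 5.2: Lower Bound

Fix an $\alpha$-faithful aggregator and set

$$\gamma=\frac{1-\alpha}5,\qquad R=\Big(\frac nm\Big)^{\frac1{2k-1}},\qquad t=\lceil mR^{k-1}\rceil,\qquad N=\lceil k/\gamma\rceil\,t.$$

Note that $m\le t\le2nR^{-k}$. Blind guessing has gain 1, so we may assume that $R$ exceeds any constant depending on $k$ and $\alpha$. In particular, we may assume $N+kt\le n/2$.

*Step 1: a random instance.* Draw a uniformly random partition $Y=T_0\cup\dots\cup T_k$ with sizes

$$n_1=\dots=n_{k-1}=t,\qquad n_k=N,\qquad n_0=n-N-(k-1)t\ge n/2.$$

Let $p_i$ be proportional to the weight that equals $1$ on $T_i\cup\dots\cup T_k$ and $1/n$ elsewhere. Each total weight lies in $[N,N+kt]$. Hence $\mathrm{dis}\le\gamma$, $p_k(T_k^c)\le\gamma$ and $p_k(y)\le1/N$ for all $y$.

For the output $r$, let $\hat S=\{y:r(y)\ge\gamma/N\}$, so that $|\hat S|\le N/\gamma$. Put $X_\ell=|\hat S\cap T_\ell|$ and $F_\ell=X_\ell/n_\ell$. Splitting $Y$ into $T_k\cap\hat S$, $T_k\setminus\hat S$ and $T_k^c$ gives

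$$1-\mathrm{TV}(r,p_k)=\sum_y\min(r(y),p_k(y))\le F_k+2\gamma.$$

By faithfulness, $\mathbb EF_k\ge1-\alpha-3\gamma=2\gamma$. Since $F_k\le1$,

$$\Pr[F_k\ge\gamma]\ge\gamma. \tag{4}$$

*Step 2: one attack for each model.* Fix $0\le\ell<k$, and let $S$ be a uniformly random $m$-subset of $T_{\ell+1}$. Moving $S$ into $T_\ell$ defines a *clean partition*. Given the clean partition, $S$ is a uniformly random $m$-subset of its class $T_\ell\cup S$.

The actual models arise from the clean ones by multiplying the weights of $S$ in model $\ell+1$ by $n$. So each clean partition defines an admissible game with secret $S$. Let $K\ge1$ be the largest gain achievable in these games, over all $\ell$ and all clean partitions.

Consider the adversary that outputs a uniformly random $m$-subset of $\hat S\cap(T_\ell\cup S)$ when one exists. Given the actual partition and $r$, the set $S$ is uniform in $T_{\ell+1}$. It lies in $\hat S$ with probability $\binom{X_{\ell+1}}m/\binom{n_{\ell+1}}m$, and it is then guessed with probability $1/\binom{X_\ell+m}m$. Therefore $\mathbb EW_\ell\le K$, where

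$$W_\ell:=\frac{\binom{X_{\ell+1}}m}{\binom{n_{\ell+1}}m}\cdot\frac{\binom{n_\ell+m}m}{\binom{X_\ell+m}m}\ \ge\ \left(\frac{(F_{\ell+1}-m/n_{\ell+1})_+}{F_\ell+m/n_\ell}\right)^m.$$

*Step 3: chaining.* By Markov's inequality, each $W_\ell$ exceeds $2kK/\gamma$ with probability at most $\gamma/(2k)$. By (4), some outcome has $F_k\ge\gamma$ and $W_\ell\le2kK/\gamma$ for all $\ell$. Fix such an outcome.

Let $L=(2kK/\gamma)^{1/m}\ge1$ and $G_\ell=F_\ell+m/n_\ell$. Then

$$G_{\ell+1}\le LG_\ell+\frac{2m}t,\qquad G_0\le\frac{N/\gamma+m}{n/2}\le\frac{4N}{\gamma n}.$$

Iterating, we obtain

$$\gamma\le G_k\le L^k\,\frac{4N}{\gamma n}+2kL^{k-1}\,\frac mt\le C_1\Big[\Big(\frac LR\Big)^k+\Big(\frac LR\Big)^{k-1}\Big]$$

with $C_1=C_1(k,\alpha)$. Hence $L\ge R/C_2$ for some $C_2=C_2(k,\alpha)$, and

$$K=\frac\gamma{2k}L^m\ge C^{-m}R^m.$$

*A uniformly random token.* For $m=1$, we have found clean models and a class $T\subseteq Y$ such that a spike of height $\log n$ at a uniform $s\in T$ is identified with probability $K/|T|$. If $s$ is uniform on $Y$, the same adversary succeeds with probability at least $K/n$. This matches the upper bound of Appendix B.4 up to a constant. ∎

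### B.6 Proof of Proposition 5.3

Write $p_i=\beta_ib$ outside $I_i$, where $|I_i|\le m$ and $I_i$ is chosen as a function of $p_i$. Let $M=m+\lceil4m/\alpha\rceil$. Let $H$ consist of the $M$ likeliest tokens under $b$, or of all tokens if $n\le M$.

If $y\notin H$, then at least $M-m$ tokens have $p_i$-probability at least $\beta_ib(y)$. Hence

$$\beta_ib(y)\le\frac\alpha{4m}\qquad\text{for all }i\text{ and all }y\notin H. \tag{5}$$

Let $J=H\cup\bigcap_iI_i$. Let $r^\circ$ be the distribution equal to $p_1$ on $J$ and to a multiple $\beta^\circ b$ on $J^c$. With $u=\min_ip_i$, we bound $\sum_y(u(y)-r^\circ(y))_+$ in three parts.

- Tokens of $J$ contribute zero.
- Each token of $I_1\setminus J$ lies outside some $I_j$. By (5), these tokens contribute at most $\alpha/4$ in total.
- On the remaining tokens $u\le\beta_1b$. Since $\beta^\circ b(J^c)=p_1(J^c)\ge\beta_1b(J^c\setminus I_1)$, they contribute at most $(\beta_1-\beta^\circ)_+\,b(J^c)\le\beta_1b(I_1\setminus J)\le\alpha/4$.

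Thus $\mathrm{TV}(r^\circ,p_i)\le\mathrm{dis}+\alpha/2$ for every $i$.

The distribution $r^\circ$ is determined by $J$ and by its masses on at most $M+m+1$ cells: the tokens of $J$ and, if nonempty, the set $J^c$. Round these masses to a fixed $\alpha/2$-net of the simplex in total variation, and output the resulting distribution. This aggregator is $\alpha$-faithful. By the standard volume bound, the net can be chosen with $O(1/\alpha)^{M+m+1}$ points.

When only one input depends on the secret, $J\setminus H$ is a subset of a fixed set $I_j$, so $J$ has at most $2^m$ possible values. The number of possible outputs is therefore at most $C(\alpha)^m$. The counting measure on these outputs dominates the output law for every secret, so their number bounds the gain, as in Appendix B.4. ∎
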